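# A log barrier crossover for linear programming in polylogarithmic parallel time per bit of accuracy

Claude

*Autonomous unpublished manuscript*

Interior point solvers end with a crossover, which turns a point into a vertex and a basis, classically by one pivot after another. We show that a reweighted log barrier can do this in parallel, up to a small change in the data.

The input is a feasible point of a system of $M$ inequalities of full column rank, and a tolerance $\delta$. The algorithm finds either an improving unbounded ray, or a point with no worse objective that is an exact vertex once each inequality is tightened by at most $\delta$ times its initial slack. It takes $O(\log^4M\,\log(M/\delta))$ expected rounds of linear algebra, whatever the degeneracy and the conditioning. A deterministic variant puts this task in NC for inverse polynomial $\delta$.

As a consequence, a nearly optimal primal-dual pair yields an optimal basis of a nearby program. For integer data, the basis is optimal for the original program once the tolerance is small in terms of the largest subdeterminant.

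**Keywords:** linear programming, log barrier, crossover, degeneracy, parallel algorithms

## 1 Introduction

Barrier methods and vertex-based methods have complementary strengths. Barrier methods approach the optimum in few iterations: about $\sqrt N$ Newton steps per bit for $N$ variables, up to logarithmic factors (Lee and Sidford, 2014). Vertex-based methods return a basis, which is needed for warm starts, sensitivity analysis and rounding. Solvers therefore follow the barrier phase by a crossover (Megiddo, 1991; Bixby and Saltzman, 1994).

Chan-Hon-Tong (2020) proposed a closer coupling: a log barrier algorithm that can be helped at any time by greedy moves toward a vertex, even on degenerate instances. A greedy move is only guaranteed to add one row to the active set, so there may be $M$ of them between two Newton steps. Classical crossover has the same weakness. Beling and Megiddo (1998) reduced its arithmetic cost, but still eliminate one variable after another. One can instead perturb the objective and follow the central path to a vertex (Mehrotra, 1991), which again costs about $\sqrt N$ Newton steps per bit. To our knowledge, no method for general polyhedra avoids a power of the dimension in the number of sequential steps.

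Recent work has made linear programming strongly polynomial (see Li et al., 2026). However, exact linear programming is P-complete (Dobkin et al., 1979), so some part of an exact solver is presumably sequential. It is natural to ask whether moving to a vertex must be.

We prove that, at any inverse polynomial tolerance on the right-hand side, it need not be. Instead of approaching the center of a barrier, the algorithm takes long steps that shrink the barrier's local ellipsoid. After polylogarithmically many steps, the nearly tight constraints have removed half of the dimension.

The result has two limits. It does not speed up the optimization phase. For an exact basis of the unperturbed program, the number of rounds also grows with the logarithm of the subdeterminants and of the entries of the starting pair.

The next section states the results and proves the main theorem. Section 3 gives consequences and credits the earlier ideas used. The appendices treat optimal bases, derandomization and rounding.

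## Notation

Row $m$ of a matrix $A$ is $A_m$, and $A_E$ is the submatrix of the rows in $E$. The kernel of $A$ is $Ker(A)$. For $A$ of size $M\times N$, $Det(A)$ is the largest absolute value of an $N\times N$ minor. A basis is a set of $N$ linearly independent rows. Vector inequalities are componentwise, and $\log$ is the natural logarithm. We assume $M\ge2$, repeating a row if necessary.

## 2 Reweighted log barrier crossover

### 2.1 Working form and rounds

We consider the program
$$\min\ c^Tx\quad\text{subject to}\quad Ax\ge b,$$
with rational data, $A$ of size $M\times N$ and $Ker(A)=\{0\}$. The slack of $x$ is $s(x)=Ax-b$. A feasible rational point $x^0$ is given, and $s^0=s(x^0)$. This point may lie on the boundary, and the feasible set may be unbounded or have empty interior.

A **round** is a constant number of the following operations on matrices with $O(M)$ rows and columns:

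- a product or an inverse;
- a kernel basis, or the lexicographically first maximal independent set of rows;
- Gram–Schmidt orthogonalization without normalization;
- entrywise arithmetic, comparison and rounding, or a minimum of entries.

Thus one Newton step, or one pivot, costs one round. On rational input, a round takes polylogarithmic time on polynomially many processors, because inverses and ranks do (Csanky, 1976; Mulmuley, 1987). For row selection and orthogonalization, all prefixes are processed in parallel.

### 2.2 Pseudo vertex and $\delta$-vertex

Fix a rational $\delta\in(0,\frac12]$. Borrowing the name from Chan-Hon-Tong (2020), we call
$$E(x)=\{m:\ s_m(x)\le\delta s_m^0\}$$
the **pseudo vertex** of a feasible point $x$. The point $x$ is a **$\delta$-vertex** if $A_{E(x)}$ has rank $N$.

A $\delta$-vertex is an exact vertex of a nearby polyhedron. Indeed, put $b'_m=A_mx$ for $m\in E(x)$, and $b'_m=b_m$ otherwise. Then
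$$b\le b'\le b+\delta s^0,$$
and $x$ is a vertex of $\{z:Az\ge b'\}$.

### 2.3 Main statement

**Theorem 1.** *Let $Ker(A)=\{0\}$, let $x^0$ be feasible and let $0<\delta\le\frac12$. One can compute either*

- *a $\delta$-vertex $x$ with $c^Tx\le c^Tx^0$, at which every row tight at $x^0$ is still tight, or*
- *a vector $h$ with $Ah\ge0$ and $c^Th<0$,*

*within each of the following bounds.*

1. *A randomized algorithm, whose output is always correct, takes $O(\log^4M\,\log(M/\delta))$ rounds in expectation.*
2. *A deterministic algorithm takes time $(\log L)^{O(1)}\log(1/\delta)$ on $L^{O(1)}$ processors in the bit model, where $L$ is the binary size of $(A,b,c,x^0,\delta)$.*

*In particular, the task is in NC when $\log(1/\delta)\le(\log L)^{O(1)}$.*

Two applications of Theorem 1 give a full crossover. A basis is optimal if its primal and dual basic solutions are both feasible.

**Theorem 2.** *Let $Ker(A)=\{0\}$, let $x^0$ be feasible, and let $y^0\ge0$ satisfy $A^Ty^0=c$. Suppose that $\theta>0$ and*
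$$\min(s_m^0,y_m^0)\le\theta\quad\text{for all }m,$$
*as is the case when the duality gap is at most $\theta^2$. Let $R\ge2\theta$ bound the entries of $s^0$ and $y^0$.*

*Two runs of Theorem 1 with $\delta=\theta/R$, and $O(1)$ further rounds, give a basis $B$ and vectors $p,q\in[0,\theta]^M$ such that $B$ is optimal for*
$$\min\ (c-A^Tq)^Tx\quad\text{subject to}\quad Ax\ge b+p.$$
*If $A,b,c$ are integer and $\theta\le1/(2M\,Det(A))$, then $B$ is optimal for the original program.*

For example, suppose that integer data, an optimal pair with slacks and multipliers at most $R\ge1$, and a bound $\Delta\ge Det(A)$ are given. An exactly optimal basis then costs $O(\log^4M\,\log(M\Delta R))$ expected rounds. With $c=0$ and $y^0=0$, this finds an exact vertex from a feasible point. Theorem 2 is proved in Appendix A.

*Algorithm.* Let $I=\{m:s^0_m>0\}$. All sums over $m$ in this section range over $I$. The allowed directions at $x$ form the subspace
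$$V(x)=\Big\{h:\ A_{E(x)}h=0,\quad c^Th=0,\quad\sum_m\frac{A_mh}{s^0_m}=0\Big\}.$$
They freeze the pseudo vertex, the objective and the total relative slack.

The algorithm works in phases. At the start of a phase, set $W=V(x)$ and $r=\dim W$, and choose a matrix $Z$ whose columns form a basis of $W$. These stay fixed during the phase, while $V(x)$ shrinks.

For positive weights $w$, the barrier $-\sum_mw_m\log s_m$, restricted to $x+W$, has Hessian
$$H(x,w)=\sum_mw_m\,a_m^Ta_m,\qquad a_m=\frac{A_mZ}{s_m(x)}.$$
It is positive definite, since $Ker(A)=\{0\}$ and the rows outside $I$ vanish on $W$. For $h\in W$, define
$$g_m(h)=\frac{A_mh}{s_m(x)},\qquad\|h\|_w^2=\sum_mw_m\,g_m(h)^2.$$
Define also
$$\sigma_m(w)=a_mH(x,w)^{-1}a_m^T=\max_{h\in W\setminus\{0\}}\frac{g_m(h)^2}{\|h\|_w^2},\qquad\tau_m(w)=w_m\sigma_m(w).$$
The $\tau_m$ are the diagonal entries of an orthogonal projection of rank $r$. Hence
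$$0\le\tau_m\le1,\qquad\sum_m\tau_m=r.\tag{1}$$

We need one subroutine, with an integer parameter $D\ge1$.

> **Signing.** Given a matrix $U$ with at most $M$ rows and columns, whose rows have squared norm at most $2$, find signs $\xi_j=\pm1$ with $\|U\xi\|_\infty\le D$.

By Hoeffding's inequality, random signs fail with probability at most $2Me^{-D^2/4}$. So we can take $D=\lceil2\sqrt{\log(4M)}\rceil$ and draw until success, with at most two attempts in expectation. Appendix B gives a deterministic version.

Set
$$K=256D^2,\qquad\varepsilon=\frac1{4K}.$$
Positive weights are **balanced** if $\sum_mw_m=r$ and $\sigma_m(w)\le1+\varepsilon$ for all $m\in I$. A vector $h\in V(x)$ is a **long chord** if
$$\|g(h)\|_\infty\le\tfrac12\qquad\text{and}\qquad\|h\|_w^2\ge r/K.$$

**Algorithm 1**

```
x = x0
while V(x) ≠ {0}:                          // one phase
    W = V(x),  r = dim W
    while dim V(x) > r/2:                  // one step
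        compute balanced weights w         // Lemma 1
        compute a long chord h             // Lemma 2
        if Σ τ_m(w) g_m(h) > 0:  h = −h
        x = x + h
while x is not a δ-vertex:
    perform a greedy step                  // Section 2.4.6
return x
```

### 2.4 Proof

#### 2.4.1 Slacks stay in a bounded range

A step leaves the slacks of the rows in $E(x)$ unchanged. So $E(x)$ can only grow, and the rows outside $I$, which form $E(x^0)$, stay tight.

A row outside $E(x)$ has slack above $\delta s_m^0$ and loses at most half of it in a step. Moreover, $\sum_ms_m(x)/s_m^0$ stays equal to $|I|\le M$. Therefore, throughout all phases,
$$\frac\delta2\,s^0_m\le s_m(x)\le Ms^0_m\qquad(m\in I).\tag{2}$$
In particular, $x$ stays feasible and all the quantities above are defined.

#### 2.4.2 Balanced weights can be computed in few rounds

The next lemma is the fixed point iteration of Cohen et al. (2019). We repeat their proof with upward rounding added.

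**Lemma 1.** *Balanced weights can be computed in $O(K\log M)$ rounds.*

*Proof.* Let $T=\lceil4\log(2M)/\varepsilon\rceil$ and start from $w^0_m=1/M$. Let $w_m^{t+1}$ be the smallest positive multiple of $\varepsilon/(4M)$ that is at least $\tau_m(w^t)$. By (1), for every $t\ge0$,
$$w^t_m\le2,\qquad\sum_mw_m^t\le r+\frac\varepsilon4,\qquad\sigma_m(w^t)\le\frac{w^{t+1}_m}{w^t_m}.$$
Let $\bar w$ be the average of $w^0,\dots,w^{T-1}$.

If $a_m=0$, then $\sigma_m=0$. Otherwise,
$$1/\sigma_m(w)=\min\{\|h\|_w^2:\ h\in W,\ g_m(h)=1\}$$
is a positive concave function of $w$, so $\log\sigma_m$ is convex. Hence
$$\log\sigma_m(\bar w)\le\frac1T\sum_{t<T}\log\frac{w_m^{t+1}}{w_m^t}\le\frac{\log(2M)}T\le\frac\varepsilon4.$$
Rescale $\bar w$ to have sum $r$. This multiplies each $\sigma_m$ by at most $1+\varepsilon/4$. The resulting weights satisfy $\sigma_m\le e^{\varepsilon/2}\le1+\varepsilon$. ∎

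#### 2.4.3 A long chord exists while half of the dimension remains

**Lemma 2.** *If $w$ is balanced and $k=\dim V(x)>r/2$, then one signing and $O(1)$ rounds give a long chord $h$. Every $h'\in V(x)$ with $\|g(h'-h)\|_\infty\le1/(48D)$ is also a long chord.*

*Proof.* Orthogonalize a basis of $V(x)$ for the inner product of $\|\cdot\|_w$. Scale the resulting vectors $h_1,\dots,h_k$ by powers of two so that $\frac14\le\|h_j\|_w^2\le1$.

Let $U_{mj}=g_m(h_j)$. The linear form $g_m$ has squared dual norm $\sigma_m(w)$ on $W$. Bessel's inequality therefore gives
$$\sum_jU_{mj}^2\le\sigma_m(w)\le2.$$
Take signs with $\|U\xi\|_\infty\le D$, and put
$$h=\frac1{4D}\sum_{j=1}^k\xi_jh_j.$$
Then $\|g(h)\|_\infty\le\frac14$. Whatever the signs, orthogonality gives
$$\|h\|_w^2\ge\frac k{64D^2}\ge\frac r{144D^2}.$$

Now let $h'$ be as in the statement, possibly equal to $h$. Then $\|g(h')\|_\infty\le\frac12$. Since the weights sum to $r$,
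$$\|h'\|_w\ge\frac{\sqrt r}{12D}-\frac{\sqrt r}{48D}=\frac{\sqrt r}{16D}=\sqrt{r/K}.\qquad∎$$

#### 2.4.4 Each step shrinks the local ellipsoid

The potential of a phase is
$$\Phi(x)=\max\Big\{\log\det H(x,u):\ u\ge0,\ \sum_mu_m=r\Big\}.$$
Geometrically, $e^{-\Phi(x)/2}$ is proportional to the volume of the largest ellipsoid of directions $h\in W$ for which both $x+h$ and $x-h$ are feasible. The algorithm never evaluates $\Phi$.

**Lemma 3.** *Each step increases $\Phi$ by at least $3r/(8K)$.*

*Proof.* Let $w$ and $h$ be the weights and the chord of the step, after the choice of sign. Write $g=g(h)$, $\tau=\tau(w)$ and $H=H(x,w)$.

First, $w$ nearly attains the maximum defining $\Phi(x)$. Let $u\ge0$ have sum $r$. Applying $\log t\le t-1$ to the eigenvalues of $H^{-1}H(x,u)$ gives
$$\log\det H(x,u)-\log\det H\le\sum_mu_m\sigma_m(w)-r\le\varepsilon r.$$
Thus
$$\log\det H\ge\Phi(x)-\varepsilon r.\tag{3}$$

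Second, consider
$$f(t)=\log\det\sum_me^{t_m}w_m\,a_m^Ta_m.$$
By the Cauchy–Binet formula, $f$ is the logarithm of a nonnegative combination of exponentials of linear forms. So $f$ is convex. Its gradient at $0$ is $\tau$.

The step multiplies slack $m$ by $1+g_m$, which corresponds to $t_m=-2\log(1+g_m)$. Hence
$$\log\det H(x+h,w)\ge\log\det H-2\sum_m\tau_m\log(1+g_m).$$
For $|g_m|\le\frac12$, we have $\log(1+g_m)\le g_m-g_m^2/3$. The choice of sign ensures $\sum_m\tau_mg_m\le0$. Therefore
$$\Phi(x+h)\ge\log\det H+\frac23\sum_m\tau_mg_m^2.\tag{4}$$

Third, the numbers $(1+\varepsilon)w_m-\tau_m$ are nonnegative and sum to $\varepsilon r$. As $g_m^2\le\frac14$,
$$\sum_m\tau_mg_m^2\ge\sum_mw_mg_m^2-\frac{\varepsilon r}4\ge\frac{15\,r}{16\,K}.\tag{5}$$

Combining (3), (4) and (5),
$$\Phi(x+h)-\Phi(x)\ge\frac{5r}{8K}-\frac r{4K}=\frac{3r}{8K}.\qquad∎$$

#### 2.4.5 There are few steps

Let $x$ and $x'$ be two iterates of one phase. By (2), corresponding slacks differ by a factor of at most $2M/\delta$. So, for every $u\ge0$,
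$$H(x',u)\preceq(2M/\delta)^2H(x,u).$$
It follows that
$$\Phi(x')-\Phi(x)\le2r\log(2M/\delta).\tag{6}$$
Both this range and the gain in Lemma 3 are proportional to $r$. A phase therefore has at most $6K\log(2M/\delta)$ steps.

Each phase at least halves $\dim V(x)$, so there are at most $1+\log_2N$ phases, and $N\le M$. By Lemmas 1 and 2, all phases together take
$$O\big(K^2\log^2M\,\log(M/\delta)\big)\tag{7}$$
rounds, plus one signing per step.

#### 2.4.6 Two greedy steps finish the work

After the last phase, $V(x)=\{0\}$ and $c^Tx=c^Tx^0$. The space $V(x)$ is cut out of $Ker(A_{E(x)})$ by two equations. So this kernel has dimension at most two.

A greedy step picks a nonzero $h\in Ker(A_{E(x)})$ with $c^Th\le0$. If $c^Th=0$, it chooses the sign so that $Ah$ has a negative entry, which is possible because $Ah\ne0$. There are two cases.

- If $Ah\ge0$, then $c^Th<0$, and the algorithm returns $h$.
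- Otherwise, it moves along $h$ until a row with $A_mh<0$ becomes tight. This row is independent of $A_{E(x)}$, so the rank of the pseudo vertex increases.

Such a move preserves feasibility and the slacks of the current pseudo vertex, and it does not increase the objective. After at most two moves, $x$ is a $\delta$-vertex.

With random signs, $K=O(\log M)$, and (7) proves part 1 of Theorem 1. Part 2 follows from (7) and Appendix B. ∎

## 3 Discussion

### 3.1 Is a $\delta$-vertex enough?

Theorem 1 is a backward error statement: the output is exact for nearby data. If the resulting basis is ill conditioned, its basic solution for the original right-hand side may be far from $x$. This is why the exact part of Theorem 2 involves $Det(A)$. For general integer matrices, $\log Det(A)$ can exceed $N$, and that part then gives no gain over pivoting.

Many uses of vertices need only the backward guarantee. Carathéodory's theorem is one example.

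**Corollary 1.** *Let $\mu=\sum_{m=1}^M\lambda_mp_m$ be a given rational convex combination of points of $\mathbb Q^d$. Within the bounds of Theorem 1, one can find a convex combination $\mu'$ of at most $d+1$ of these points such that, in every norm,*
$$\|\mu'-\mu\|\le\delta\max_{m,m'}\|p_m-p_{m'}\|.$$

*Proof.* Let the columns of $C$ form a basis of
$$\Big\{u:\ \sum u_mp_m=0,\ \sum u_m=0\Big\}.$$
If this space is zero, the points are affinely independent and we are done. Otherwise, apply Theorem 1 to $\lambda+Cz\ge0$, starting from $z=0$ with zero objective.

The final slack is a probability vector with mean $\mu$. Its pseudo vertex $E$ carries mass at most $\delta$. Since $Ker(C_E)=\{0\}$, the points outside $E$ are affinely independent. Delete the points in $E$ and renormalize. This moves the mean by at most $\delta$ times the diameter. ∎

The vertex can also be chosen without bias, as randomized rounding requires.

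**Corollary 2.** *If the feasible set is bounded, one can sample a $\delta$-vertex with expectation exactly $x^0$ in $O(\log^4M\,\log(M/\delta))$ expected rounds.*

*Proof.* Choose the sign of each chord by a fair coin. In Lemma 3, the term $\sum_m\tau_mg_m$ now has mean zero, so the stated gain holds in conditional expectation. By (6) and optional stopping, the bound on the number of steps holds in expectation.

In each greedy step, move to one of the two ends of the feasible segment along $h$, with the probabilities that preserve the mean. The iterates form a bounded martingale, so the output has mean $x^0$. ∎

### 3.2 Comparison with classical barriers and with earlier walks

A classical short Newton step has local norm $O(1)$ and follows a prescribed path. A long chord has local norm at least of order $\sqrt{r/\log M}$ in the randomized algorithm, so it can change many slacks substantially at once. This is possible because any vertex is acceptable. The chord is not steered toward an optimum.

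Several ingredients are known.

- Walking in a subspace and freezing constraints as they become tight comes from discrepancy theory (Beck and Fiala, 1981; Bansal, 2010). The closest precedent is the walk of Lovett and Meka (2015), which freezes nearly tight constraints.
- Random steps in the ellipsoid of a barrier are used for sampling (Kannan and Narayanan, 2012), including with John ellipsoid weights (Chen et al., 2018). Those walks take short steps and are designed to remain uniformly distributed.
- Reweighting a barrier so that the dimension replaces the number of constraints is central to Lee and Sidford (2014).
- Inequality (3) is the usual optimality estimate for D-optimal designs (Kiefer and Wolfowitz, 1960), and Lemma 1 is due to Cohen et al. (2019).

The new point is to measure the progress of a freezing walk by the volume potential $\Phi$. The Euclidean potential of discrepancy walks is suited to a subspace whose dimension is proportional to the number of coordinates. To reach a vertex, one must also handle dimensions $r$ much smaller than the number of remaining constraints, with arbitrary geometry. Lemma 3 and (6) treat all these cases at the same rate.

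## 4 Conclusion

Starting from a feasible point, a reweighted log barrier replaces the chain of greedy pivots by polylogarithmically many rounds per bit of accuracy, followed by at most two pivots. The bound for a $\delta$-vertex depends on neither degeneracy nor conditioning. For integer data with quasi-polynomially bounded subdeterminants, slacks and multipliers, exact crossover from an optimal pair is in NC.

We do not know whether an exact vertex of an arbitrary rational polytope can be found from a feasible point in NC.

## Appendix A: From $\delta$-vertices to optimal bases

We prove Theorem 2. The separation into a primal and a dual part follows Megiddo (1991). Both runs of Theorem 1 use the zero objective, so neither returns a ray.

Let $J=\{m:s_m^0\le\theta\}$. Then $y^0_m\le\theta$ for $m\notin J$.

**Primal part.** Raise $b_m$ by $s^0_m$ for each $m\in J$, so that these rows are tight at $x^0$. Apply Theorem 1 to this system. It returns a point $x$ whose pseudo vertex $E$ contains $J$ and has rank $N$.

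Measured with the original $b$, the slack of $x$ is $s_m^0\le\theta$ on $J$, and at most $\delta R=\theta$ on $E\setminus J$. Put $p_m=s_m(x)$ for $m\in E$ and $p_m=0$ otherwise. Then $p\in[0,\theta]^M$ and $Ax\ge b+p$, with equality on $E$.

**Dual part.** Let the columns of $C$ form a basis of $Ker(A_J^T)$. Apply Theorem 1 to $y_J^0+Cz\ge0$, starting from $z=0$. Call the final slack $y_J$ and its pseudo vertex $F\subseteq J$. If the kernel is zero, take $y_J=y_J^0$ and $F=\emptyset$ instead. In both cases,
$$y_J\ge0,\qquad A_J^Ty_J=A_J^Ty^0_J,\qquad y_m\le\theta\quad(m\in F).$$
The rows of $A_{J\setminus F}$ are independent. Indeed, a dependency among them is a vector $Cz$ with $C_Fz=0$, which forces $z=0$.

Let $y'$ equal $y$ on $J\setminus F$ and zero elsewhere. Let $q$ equal $y$ on $F$, $y^0$ outside $J$, and zero on $J\setminus F$. Then $q\in[0,\theta]^M$ and $A^Ty'=c-A^Tq$.

**The basis.** List the rows of $E$ with those of $J\setminus F$ first, and let $B$ be the lexicographically first basis. Then $J\setminus F\subseteq B\subseteq E$. For the perturbed program, $x$ is feasible and tight on $B$, while $y'$ is dual feasible and supported on $B$. So $B$ is optimal for it.

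**Integer data.** Let $\beta=|\det A_B|$, and let $\hat x=A_B^{-1}b_B$ and $\hat y=(A_B^T)^{-1}c$ be the basic solutions of the original program. By Cramer's rule, the entries of $s(\hat x)$ and $\hat y$ are multiples of $1/\beta$. Also by Cramer's rule, the entries of $G=AA_B^{-1}$ have absolute value at most $Det(A)/\beta$. We have
$$s(\hat x)=s(x)-Gp_B,\qquad\hat y=y'_B+G^Tq.$$
Every entry of these two vectors is therefore at least
$$-M\theta\,Det(A)/\beta\ge-1/(2\beta).$$
Being multiples of $1/\beta$, they are all nonnegative. So $B$ is optimal for the original program. ∎

## Appendix B: Implementation issues

### Choosing signs deterministically

We use the following theorem of Mahajan et al. (2001).

> Given $n\ge2$ subsets of $\{1,\dots,k\}$, a deterministic NC algorithm finds signs $\xi_j$ such that $\big|\sum_{j\in S}\xi_j\big|=O(\sqrt{|S|\log n})$ for each given set $S$.

Let $U$ be an input of the signing subroutine, with $k$ columns. Its entries have absolute value below $2$. For each row $m$ and each integer $0\le\ell\le\lceil\log_2k\rceil$, consider the columns $j$ for which the binary digit of weight $2^{-\ell}$ in $|U_{mj}|$ is $1$. Split them into two sets according to the sign of $U_{mj}$.

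There are $O(M\log M)$ sets. Since rows have squared norm at most $2$, a set of level $\ell$ has at most $2\cdot4^\ell$ elements. With the signs given by the theorem, it contributes at most
$$2^{-\ell}\,O\big(\sqrt{4^\ell\log M}\big)=O(\sqrt{\log M})$$
to $|U_m\xi|$. The omitted digits contribute at most $1$ in total.

We can therefore take $D=O(\log^{3/2}M)$. Then $K=O(\log^3M)$, and (7) becomes $O(\log^8M\,\log(M/\delta))$.

### Rounding numbers

It remains to keep the binary size of the iterates polynomial.

The space $V(x)$ depends only on the input and on the set $E(x)$. We can therefore compute an integer matrix $Y$ of binary size $L^{O(1)}$ whose columns form a basis of $V(x)$. The same applies to $Z$.

Write the chord of Lemma 2 as $h=Y\zeta$, and round the entries of $\zeta$ to multiples of $2^{-Q}$. The rounded vector still lies exactly in $V(x)$. By (2), each column $v$ of $Y$ satisfies
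$$|g_m(v)|\le\frac{2|A_mv|}{\delta s^0_m}\le2^{L^{O(1)}}.$$
Hence a single $Q=L^{O(1)}$, fixed for the whole run, keeps the change in $g(h)$ below $1/(48D)$. By Lemma 2, the rounded vector is a long chord. Its sign is chosen after rounding.

All iterates of the phases now lie in $x^0+2^{-Q}\mathbb Z^N$. By (2) and $Ker(A)=\{0\}$, their entries have absolute value at most $2^{L^{O(1)}}$. So they have polynomial binary size. The weights $w^t$ of Lemma 1 are bounded and lie on a fixed grid.

Every other number, including those of the two greedy steps, is obtained from these numbers and the signs in a constant number of rounds. Each round and each signing thus takes time $(\log L)^{O(1)}$ on $L^{O(1)}$ processors. This proves part 2 of Theorem 1. ∎
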